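\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\scrE}{\mathscr{E}}
\newcommand{\scrD}{\mathscr{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Chart Autoencoders without Clean Data: Minimax Generalization Error and the Role of the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
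\maketitle

\begin{abstract}
Chart autoencoders can remove normal noise from data near a $d$-dimensional manifold in $\RR^D$. For $n$ noisy inputs paired with clean targets, Liu, Havrilla, Lai and Liao proved a squared generalization error of order $D^2\log^3D\cdot n^{-2/(d+2)}\log^4n$ and asked for the optimal dependence on $D$. We show that for $d\ge3$ the clean targets, the dependence on $D$ and the logarithms can all be removed at once. If the targets carry centered noise with second moment at most $s^2$, every empirical risk minimizer over an explicit class of ReLU chart autoencoders has error
\[
O\big((s^2/n)^{2/(d+2)}+n^{-2/d}\big),
\]
uniformly in $D$. The sampling distribution is arbitrary, and the input noise may be any normal perturbation bounded by a fixed number below the reach. We prove a matching minimax lower bound. For $d=2$ the same holds up to logarithms of $n$. For curves with noisy targets, the rate $n^{-2/3}$ cannot hold uniformly in $D$: under bounded target noise of a fixed level, the minimax error has order $D^{1/3}n^{-2/3}$ when $n\ge D^{7/2}$.
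\end{abstract}

\section{Introduction}

Images and other signals often have many more coordinates than there are samples available for training. A common explanation of why learning is still possible is that the data lie near a manifold whose dimension $d$ is much smaller than the ambient dimension $D$. The estimation of such manifolds has been studied from exact samples \citep{AL} and from noisy ones \citep{Gen,AS,PS}.

Neural networks are known to benefit from this structure. Their regression rates have exponents governed by $d$ when the inputs lie on a manifold \citep{Chen}, or when the inputs fill a tube and the response depends only on their projection onto the manifold \citep{CK}. These bounds count network parameters, so they retain polynomial factors in $D$.

Denoising autoencoders \citep{Vin} learn to map a corrupted input to its clean version through a latent code. Chart autoencoders \citep{Sch} use several local codes, which lets them represent manifolds with nontrivial topology. \citet[Theorem 2]{LHLL} proved that a chart autoencoder trained on $n$ noisy inputs and their clean versions has squared generalization error at most
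\begin{equation}\label{eq.old}
C\,(D^2\log^3D)\,n^{-\frac2{d+2}}\log^4n,
\end{equation}
provided the noise is normal to the manifold and smaller than its reach. \citet{YLL} recently extended this analysis to Gaussian noise and unions of manifolds, with the same statistical term. Liu et al.\ point out two limitations of their theorem: it requires clean data, and its dependence on $D$ may not be optimal. Indeed, \eqref{eq.old} is small only when $n$ exceeds $D^{d+2}$.

This paper addresses both limitations. We allow the targets to be noisy as well, as in the Noise2Noise method of \citet{Leh}, and we determine the minimax error. The main result, Theorem~\ref{thm.upper}, reads informally as follows.

\begin{theorem*}[Informal]
Let $\cM\subset\RR^D$ be a closed connected smooth manifold of dimension $d\ge3$ and reach $\tau$. We observe $n$ independent pairs $(x_i,y_i)=(v_i+w_i,v_i+\xi_i)$, where $v_i$ has an arbitrary distribution on $\cM$, $w_i$ is normal to $\cM$ at $v_i$ with length at most $q<\tau$, and $\xi_i$ is conditionally centered with second moment at most $s^2$. For a suitable class of ReLU chart autoencoders, every minimizer $(\widehat\scrE,\widehat\scrD)$ of the empirical squared loss satisfies
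\[
\EE\,|\widehat\scrD\circ\widehat\scrE(x)-v|^2\le C\Big[\Big(\frac{s^2}{n}\Big)^{\frac2{d+2}}+n^{-\frac2d}\Big],
\]
where $C$ depends only on $d,\tau,q$ and the volume of $\cM$.
\end{theorem*}

With $s=0$, which is the setting of \citet{LHLL}, this replaces \eqref{eq.old} by $Cn^{-2/d}$. With two independent centered noisy copies of each point and no clean data, it gives $Cn^{-2/(d+2)}$. Theorem~\ref{thm.lower} shows that the bound is minimax optimal jointly in $n$, $s$ and $D$. We also improve \eqref{eq.old} for $d\le2$, allow tangential input noise, and show that curves with noisy targets incur a factor $D^{1/3}$ that no estimator can avoid.

Section~\ref{sec.prelim} collects the tools we use. Section~\ref{sec.main} describes the model and the networks and states the theorems, which are proved in Section~\ref{sec.proof}. Section~\ref{sec.concl} lists what remains open. The lemmas are proved in the appendix.

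\medskip
\noindent\textbf{Notation}: We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Lip$ for the Lipschitz constant in these norms, $\nabla$ for the derivative, and $\#$ for cardinality. The closed ball of radius $t$ about the origin is $B_t$, and $\Proj_K$ is the Euclidean projection onto a closed convex set $K$. The $Z_i$ are independent standard Gaussian variables. Constants $c,C>0$ may change from line to line. They never depend on $n$, $D$, or the quantities $s,\sigma,h$ introduced below.

\section{Preliminary}\label{sec.prelim}

\subsection{Manifolds}

Let $\cM\subset\RR^D$ be a closed (compact, without boundary) smooth $d$-dimensional manifold. Its reach is the largest $\tau$ such that every point at distance less than $\tau$ from $\cM$ has a unique nearest point $\pi(x)\in\cM$. We measure lengths in units of $\tau$, and so assume throughout that \emph{the reach is at least $1$}. We use four standard facts.

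\begin{itemize}
\item[(M1)] For $v,v'\in\cM$, the distance from $v'-v$ to $T_v\cM$ is at most $|v'-v|^2/2$ \citep[Theorem 4.18]{Fed}. Hence, if $x=v+w$ with $w\in T_v^\perp\cM$ and $|w|\le q<1$, expanding the square gives
\begin{equation}\label{eq.growth}
(1-q)|v'-v|^2\le|x-v'|^2-|x-v|^2\le2|v'-v|^2 .
\end{equation}
\item[(M2)] The second fundamental form has norm at most $1$, and $\cM$ has an $\eps$-net with at most $C_d\operatorname{vol}(\cM)\eps^{-d}$ points for $\eps\le1/2$ \citep[Proposition 6.1 and Lemma 5.3]{NSW}.
\item[(M3)] There is an absolute constant $r_0>0$ with the following property. Let $c\in\cM$ and let the columns of $U\in\RR^{D\times d}$ be an orthonormal basis of $T_c\cM$. There is a smooth $f:B_{r_0}\subset\RR^d\to T_c^\perp\cM$ with $f(0)=0$ and $\|\nabla f(u)\|\le C|u|$ such that $g^\circ(u)=c+Uu+f(u)$ lies in $\cM$, and every $v\in\cM$ with $|v-c|\le r_0$ equals $g^\circ(U^\top(v-c))$ \citep[see][]{NSW,BLW}.
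\item[(M4)] If $\cM_0$ has reach at least $2$, and a smooth $P:\RR^D\to\RR^D$ satisfies $\|\nabla P-I\|\le0.1$ and $\|\nabla^2P\|\le0.1$ everywhere, then $P(\cM_0)$ has reach at least $1$ \citep[Theorem 4.19]{Fed}.
\end{itemize}

\subsection{Neural networks}

A ReLU network alternates affine maps with the coordinatewise map $t\mapsto\max\{t,0\}$. It computes maxima, minima and clipping exactly. For $B\ge1$ and $0<\eta<1/2$, a network with $O(\log(B/\eta))$ layers and weights computes the product of two numbers in $[-B,B]$ to accuracy $\eta$ \citep[Proposition 3]{Yar}.

Our networks are built from splines on a cube $Q=[-r,r]^d$. Divide each side of $Q$ into $2^\ell$ equal parts and let $Q_\ell$ be the set of grid nodes. A \emph{spline of level $\ell$} is a continuous vector- or matrix-valued function that is multilinear on each cell. It can be written as $\sum_{\alpha\in Q_\ell}\phi_{\ell,\alpha}b_\alpha$. Here $b_\alpha$ is its value at $\alpha$, and the $\phi_{\ell,\alpha}$ are products of one-dimensional hat functions. They are nonnegative and sum to one, and at most $2^d$ of them are nonzero at any point. We write $I_\ell$ for interpolation at $Q_\ell$ by such a spline.

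\subsection{Gaussian processes}

Given a probability vector $\nu$ and a list $a=(a_1,\dots,a_N)$ of vectors, let $\|a\|_p=(\sum_i\nu_i|a_i|^p)^{1/p}$ and $\|a\|_\infty=\max_i|a_i|$. For $A\subset\RR^N$, put $W(A)=\EE\sup_{a\in A}\sum_i\sqrt{\nu_i}Z_ia_i$. The covering number $\cN(\eps,A,\|\cdot\|_*)$ uses centers in $A$. A cover with arbitrary centers yields one with centers in $A$ and twice the radius. The following results can be found in \citet{LT}.

\begin{itemize}
\item[(G1)] (Dual Sudakov inequality.) For any seminorm $\|\cdot\|_*$ on a Euclidean space with standard Gaussian vector $Z$, we have $\log\cN(t,B_1,\|\cdot\|_*)\le C(\EE\|Z\|_*/t)^2$.
\item[(G2)] (Sudakov--Fernique inequality.) If centered Gaussian processes satisfy $\EE(X_\theta-X_{\theta'})^2\le\EE(X'_\theta-X'_{\theta'})^2$ for all $\theta,\theta'$, then $\EE\sup X_\theta\le\EE\sup X'_\theta$.
\item[(G3)] (Dudley's bound.) $W(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\log\cN(\eps,A,\|\cdot\|_2)}\,d\eps$.
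\item[(G4)] (A consequence of Gaussian concentration.) If $A=A_1\cup\dots\cup A_K$ and $\|a\|_2\le t$ on $A$, then $W(A)\le\max_kW(A_k)+t\sqrt{2\log K}$.
\end{itemize}

\section{Main results}\label{sec.main}

\subsection{Problem setup for noisy targets}

\begin{setting}\label{setting}
Let $\cM\subset B_R\subset\RR^D$ be a closed smooth $d$-dimensional manifold with reach at least $1$ and volume at most $V$. Fix $q\in[0,1)$ and $s,\sigma\ge0$. Let $v$ be a random point of $\cM$ and let
\[
x=v+w+w^{\parallel},\qquad y=v+\xi,
\]
where $w\in T_v^\perp\cM$, $w^\parallel\in T_v\cM$, and
\[
|w|\le q,\qquad \EE|w^\parallel|^2\le\sigma^2,\qquad \EE[\xi\mid v,x]=0,\qquad\EE|\xi|^2\le s^2 .
\]
The triples $(v_i,x_i,y_i)$, $i\le n$, are independent copies of $(v,x,y)$, with $n\ge3$. Only $\cS=\{(x_i,y_i)\}_{i=1}^n$ is observed.
\end{setting}

The case $s=\sigma=0$ is Setting 1 of \citet{LHLL}, where $v=\pi(x)$. The case $s=0$ contains their Setting 2. From now on, constants depend only on $d,q,R,V$.

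\begin{remark}\label{rem.R}
For connected $\cM$, the radius $R$ hides no dependence on $D$. Chaining the balls of a $1/2$-net from (M2) gives $\operatorname{diam}\cM\le C_dV$. When $\sigma=0$, we may set aside one training pair and use its input as the origin, so that $R=C_dV+1$ is admissible. This gives the form stated in the introduction. For disconnected $\cM$, the radius remains a parameter.
\end{remark}

\subsection{Network architecture}

Within one chart, the coordinate of $\pi(x)$ is the fixed point of a contraction of $\RR^d$ whose coefficients are affine in $x$. Our encoder iterates such a contraction.

Let $r\le1/(2\sqrt d)$ be a small constant depending only on $d$ and $q$, fixed in Appendix~\ref{app.approx}. Put
\[
Q=[-r,r]^d,\qquad \bar q=\frac{1+q}2,\qquad\lambda=\frac{3+q}4,\qquad\kappa=\frac{(1-q)r^2}4 .
\]
Then $\bar q<\lambda<1$ and $q^2+2\kappa\le\bar q^2$. The number of charts $m=m(d,q,V)$ is an integer upper bound, given by (M2), for the size of a $\sqrt{\kappa/2}$-net.

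For a resolution $h=2^{-L}$, let $\Theta_h$ be the set of all $\theta=(c_j,J_j,a_j,g_j)_{j=1}^m$, where $c_j\in B_R$ and $J_j:Q\to\RR^{D\times d}$, $a_j:Q\to\RR^d$, $g_j:Q\to\RR^D$ are splines of level $L$ with
\begin{equation}\label{eq.constraints}
\|J_j\|\le2,\quad|a_j|\le1,\quad|g_j|\le R,\quad\Lip(g_j)\le2,\quad\bar q\Lip(J_j)+\Lip(a_j)\le\lambda .
\end{equation}
This set is compact and convex, and it does not depend on the unknown manifold.

The \emph{local code} $u_j(x)\in Q$ is the unique fixed point of the $\lambda$-contraction
\begin{equation}\label{eq.F}
F_{j,x}(u)=\Proj_Q\big(J_j(u)^\top\Proj_{B_{\bar q}}(x-c_j)+a_j(u)\big).
\end{equation}
To define the \emph{chart weights} $\rho_j(x)$, let $\delta_0=q^2$, $\delta_j=|x-c_j|^2$, $\chi_0=0$, and for $1\le j\le m$
\[
\chi_j=\Proj_{[0,1]}\Big(2-\frac{\delta_j-\min_{0\le l\le m}\delta_l}{\kappa}\Big),\qquad
\rho_j=\max_{0\le l\le j}\chi_l-\max_{0\le l<j}\chi_l .
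\]
Thus $0\le\rho_j\le\chi_j$ and $\sum_j\rho_j=\max_j\chi_j\le1$. Moreover $\rho_j(x)=0$ whenever $|x-c_j|\ge\bar q$. The encoder outputs $(u_j(x),\rho_j(x))_{j=1}^m$, and the decoder returns
\[
G_\theta(x)=\sum_{j=1}^m\rho_j(x)\,g_j(u_j(x)).
\]
This latent format and decoder are those of \citet{LHLL}. Note that $|G_\theta|\le R$ everywhere and that $G_\theta(x)=0$ for $|x|\ge R+1$. The following lemma, proved in Appendix~\ref{app.relu}, turns $G_\theta$ into a feedforward network.

\begin{lemma}\label{lem.relu}
Suppose $h^{-d}\le2^dn$. There are ReLU networks $\scrE_\theta:\RR^D\to\RR^{m(d+1)}$ and $\scrD_\theta:\RR^{m(d+1)}\to\RR^D$, with fixed architectures and weights continuous in $\theta\in\Theta_h$, such that
\[
\sup_{x\in\RR^D}|\scrD_\theta\circ\scrE_\theta(x)-G_\theta(x)|\le1/n .
\]
They have $O(\log n\log(nD))$ layers and $O\big((D+\log^2(nD))h^{-d}+D\log(nD)\big)$ nonzero weights.
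\end{lemma}

We train by least squares and measure the error at an independent test point:
\begin{equation}\label{eq.erm}
\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta_h}\frac1n\sum_{i=1}^n|y_i-\scrD_\theta\circ\scrE_\theta(x_i)|^2,
\qquad
\mathcal R=\EE_\cS\EE_{(v,x)}|\scrD_{\widehat\theta}\circ\scrE_{\widehat\theta}(x)-v|^2 .
\end{equation}

\subsection{Upper bounds}

\begin{theorem}\label{thm.upper}
In Setting~\ref{setting}, let $\bar h=\max\{(s^2/n)^{1/(d+2)},n^{-1/d}\}$ if $d\ge3$ and $\bar h=n^{-1/2}$ if $d\le2$. Let $h$ be the largest of $1,\frac12,\frac14,\dots$ not exceeding $\bar h$. Every measurable choice of minimizer in \eqref{eq.erm} satisfies the following bounds, with $C$ depending only on $d,q,R,V$.
\begin{itemize}
\item[(a)] If $d\ge3$, then $\mathcal R\le C\big[(s^2/n)^{\frac2{d+2}}+n^{-\frac2d}+\sigma^2\big]$.
\item[(b)] If $d\le2$, then $\mathcal R\le C\big[s\,n^{-\frac12}\log^{5/2}n+n^{-1}\log^5n+\sigma^2\big]$.
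\item[(c)] If $d=1$ and $|\xi|\le s$ almost surely, then also $\mathcal R\le C\big[D^{\frac13}(s^2/n)^{\frac23}+n^{-1}\log^5n+\sigma^2\big]$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec.upper}. We note three consequences.
\begin{itemize}
\item[(i)] \textbf{Ambient dimension:} With clean targets, the factor $D^2\log^3D$ in \eqref{eq.old} disappears for every $d$. The same applies to the tangential noise bound of \citet[Theorem 3]{LHLL}.
\item[(ii)] \textbf{Quality of the targets:} For $d\ge3$, target noise of size $s\le n^{-1/d}$ does not change the rate. Target noise of constant size gives the exponent $2/(d+2)$, and only its second moment matters.
\item[(iii)] \textbf{Network size:} For $d\ge3$ and fixed $s>0$, the networks have $O(Dn^{d/(d+2)})$ weights up to logarithms, as in \citet{LHLL}. For $s=0$ they have $O(Dn)$ weights up to logarithms. The latent dimension is independent of $n$ and $D$, although ours depends on $q$ and theirs does not.
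\end{itemize}

The theorem concerns the class $\Theta_h$. We make no claim about minimizers over the sparse network classes used for \eqref{eq.old}. The proof has four steps.

\noindent\textbf{Step 1: Approximation.} Some $G_\theta$ is within $Ch$ of $\pi$ on the whole tube of radius $q$ (Lemma~\ref{lem.approx}).

\noindent\textbf{Step 2: Covering the codes.} At scale $2^{-\ell}$, a Lipschitz spline is described by about $2^{\ell d}$ vectors of length $2^{-\ell}$. Specifying their inner products with the data to accuracy $\eps$ takes about $2^{\ell(d-2)}\eps^{-2}$ bits, whatever $D$ is. For $d\ge3$ the finest scale dominates. The contraction carries this estimate over to the fixed points (Lemma~\ref{lem.cover}).

\noindent\textbf{Step 3: Target noise.} A sequence of smooth cutoffs reduces the Gaussian width of the nonlinear class to that of linear classes, without a logarithmic loss (Lemma~\ref{lem.width}).

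\noindent\textbf{Step 4: From training points to test points.} We compare, at every scale, the numbers of training and test points with a large error (Lemma~\ref{lem.transfer}).

\subsection{Lower bounds}

\begin{theorem}\label{thm.lower}
Let $D\ge d+1$, $0<q<1$ and $0\le s\le1$, and let $R,V$ exceed constants depending only on $d$. Let $\mathcal R^*$ be the infimum, over all estimators $\widehat G$ based on $\cS$, of the supremum of $\EE|\widehat G(x)-v|^2$ over the distributions in Setting~\ref{setting} with $\cM$ connected, $\sigma=0$ and $|\xi|\le s$. Then
\[
\mathcal R^*\ge c_dq^2\big[(s^2/n)^{\frac2{d+2}}+n^{-\frac2d}+n^{-1}\big].
\]
If $d=1$, then also
\[
\mathcal R^*\ge c_1q^2\min\big\{D^{\frac13}(s^2/n)^{\frac23},\,(s^2/n)^{\frac47}\big\}.
\]
\end{theorem}

The proof is in Section~\ref{sec.lower}. As in \eqref{eq.old}, the manifolds are smooth, but no bound on their derivatives is imposed beyond the reach. Table~\ref{tab} compares the results.

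\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c}
\hline
Reference&$d$&Targets&Upper bound&Optimality\\\hline
\citet{LHLL}&any&clean&$D^2\log^3D\cdot n^{-2/(d+2)}\log^4n$&not sharp\\\hline
Theorem~\ref{thm.upper}(a)&$\ge3$&clean&$n^{-2/d}$&sharp\\
Theorem~\ref{thm.upper}(b)&$\le2$&clean&$n^{-1}\log^5n$&up to logarithms\\\hline
Theorem~\ref{thm.upper}(a)&$\ge3$&noisy&$n^{-2/(d+2)}$&sharp\\
Theorem~\ref{thm.upper}(b)&$2$&noisy&$n^{-1/2}\log^{5/2}n$&up to logarithms\\
Theorem~\ref{thm.upper}(c)&$1$&noisy, bounded&$D^{1/3}n^{-2/3}$&sharp if $n\ge D^{7/2}$\\\hline
\end{tabular}
\caption{Squared generalization error for $\sigma=0$ and fixed $q>0$. In the noisy rows, $s>0$ is fixed.}
\label{tab}
\end{table}

Several earlier results are related to ours. For $s=0$, the exponent $2/d$ is the classical one for nearest neighbor distances \citep[Chapter 6]{GKKW}. By \eqref{eq.growth}, it is attained by returning the clean sample nearest to $x$. That rule fails under target noise of fixed size, and it says nothing about empirical risk minimizers. \citet{CK} and \citet{WM} study regression on a function of $\pi(x)$ with a general link, and their guarantees involve polynomial factors in $D$. The estimator of Wu and Maggioni is computationally efficient, whereas \eqref{eq.erm} is a nonconvex problem. \citet{Gen}, \citet{AS} and \citet{PS} need only one noisy copy of each point, but they assume that the noise is uniform or shrinks with $n$.

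Our proofs also draw on earlier ideas. Networks defined by fixed points appear in \citet{BKK}, and generalization bounds using contraction were given by \citet{FB} and \citet{Son}. Covering norm-bounded linear maps on the data, one layer at a time, follows \citet{Zha} and \citet{BFT}. Uniform covers on the sample were used for fast rates by \citet{SST}, and random projections were used for margin bounds by \citet{AV}. Local perturbations of a manifold are a standard tool for lower bounds \citep{Gen,AL}.

\section{Proof of main results}\label{sec.proof}

\subsection{Proof of Theorem \ref{thm.upper}}\label{sec.upper}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Since $\mathcal R\le(2R+1)^2$, we may assume $s^2\le n$, and $s^2\sqrt D\le n$ in part (c). Then $h\le\bar h<2h$ and $h^{-d}\le2^dn$. We begin with an approximation result, proved in Appendix~\ref{app.approx}.

\begin{lemma}\label{lem.approx}
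There is $\theta^*\in\Theta_h$, independent of $\cS$, with $\EE|G_{\theta^*}(x)-v|^2\le C(h^2+\sigma^2)$.
\end{lemma}

Write $\Delta_\theta=G_\theta-G_{\theta^*}$ and $\|\Delta\|_n^2=\frac1n\sum_i|\Delta(x_i)|^2$. Let $C_*$ be the constant of Lemma~\ref{lem.transfer} below. Lemmas~\ref{lem.relu} and~\ref{lem.approx} give
\begin{equation}\label{eq.decomp}
\mathcal R\le C(h^2+\sigma^2+n^{-2})+3C_*\underbrace{\EE\|\Delta_{\widehat\theta}\|_n^2}_{\rm T_1}
+3\underbrace{\EE\sup_\theta\big(\EE_x|\Delta_\theta(x)|^2-C_*\|\Delta_\theta\|_n^2\big)}_{\rm T_2}.
\end{equation}

\noindent$\bullet$ \textbf{Bounding ${\rm T_1}$.}
Let $\widetilde G_\theta=\scrD_\theta\circ\scrE_\theta$. Comparing the losses of $\widehat\theta$ and $\theta^*$ yields
\[
\sum_i|\widetilde G_{\widehat\theta}(x_i)-v_i|^2\le\sum_i|\widetilde G_{\theta^*}(x_i)-v_i|^2+2\sum_i\ip{\xi_i}{\widetilde G_{\widehat\theta}(x_i)-\widetilde G_{\theta^*}(x_i)} .
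\]
Put $e_i=|G_{\theta^*}(x_i)-v_i|+1/n$. Then $|\Delta_{\widehat\theta}(x_i)|\le|\widetilde G_{\widehat\theta}(x_i)-v_i|+e_i$, so
\[
\frac12\|\Delta_{\widehat\theta}\|_n^2\le\frac2n\sum_ie_i^2+\frac2n\sum_i\ip{\xi_i}{\Delta_{\widehat\theta}(x_i)}+\frac4{n^2}\sum_i|\xi_i| .
\]
Subtracting $\frac14\|\Delta_{\widehat\theta}\|_n^2$ and taking expectations, we get
\begin{equation}\label{eq.T1}
{\rm T_1}\le C\Big(h^2+\sigma^2+\frac1{n^2}+\frac sn+\Xi\Big),\qquad
\Xi=\EE\sup_\theta\Big[\frac2n\sum_i\ip{\xi_i}{\Delta_\theta(x_i)}-\frac14\|\Delta_\theta\|_n^2\Big].
\end{equation}
The next lemma is proved in Appendix~\ref{app.noise}.

\begin{lemma}\label{lem.noise}
Let $\Lambda=h^{1-d/2}$ if $d\ge3$ and $\Lambda=\log^{5/2}n$ if $d\le2$. Then $\Xi\le Cs\Lambda/\sqrt n$. If $d=1$, $|\xi|\le s$ and $s^2\sqrt D\le n$, then also $\Xi\le CD^{1/3}(s^2/n)^{2/3}$.
\end{lemma}

\noindent$\bullet$ \textbf{Bounding ${\rm T_2}$.}
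This term does not involve the targets. It is bounded in Appendix~\ref{app.transfer}.

\begin{lemma}\label{lem.transfer}
For a sufficiently large constant $C_*$, we have ${\rm T_2}\le Ch^2$ if $d\ge3$ and ${\rm T_2}\le Cn^{-1}\log^5n$ if $d\le2$.
\end{lemma}

\noindent$\bullet$ \textbf{Combining the bounds.}
Insert \eqref{eq.T1} and the last two lemmas into \eqref{eq.decomp}. For $d\ge3$, we have $s/\sqrt n\le(2h)^{(d+2)/2}$. Hence $s/n\le s\Lambda/\sqrt n\le Ch^2$ and $\mathcal R\le C(h^2+\sigma^2)$, which is (a). For $d\le2$, we have $h^2\le1/n$, which gives (b). For (c), use the second bound on $\Xi$ and $s/n\le s^2/n+1/n\le(s^2/n)^{2/3}+1/n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}\label{sec.lower}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
We tilt small flat pieces of a manifold while keeping the inputs fixed. In this proof, constants depend only on $d$, and $e_1,\dots,e_D$ is the standard basis.

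\noindent$\bullet$ \textbf{The manifolds.}
Fix a closed connected smooth hypersurface $\cM_0\subset\RR^{d+1}\subset\RR^D$ that has reach at least $2$ and contains $[0,1]^d\times\{0\}$. A large dilate of the boundary of a smooth convex body with a flat face will do. Let $1/\eps$ and $K$ be positive integers with $K\le D-d$ and $K\eps^2\le1$. Divide the cube into subcubes of side $\eps$ with centers $p_k$, $k\le\eps^{-d}$. For signs $\omega=(\omega_{kl})_{k\le\eps^{-d},\,l\le K}$ and a small constant $\eta<1/4$, put
\[
b=\frac{\eta\eps}{\sqrt K},\qquad t_k=b\sum_{l=1}^K\omega_{kl}e_{d+l},\qquad
P_\omega(z)=z+\sum_k\eps\,\psi\Big(\frac{z-p_k}\eps\Big)t_k .
\]
Here $\psi(z)$ is $z_1$ times a fixed smooth function of $|z|$ that equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/3$. The summands have disjoint supports and $|t_k|=\eta\eps$. Thus $\|\nabla P_\omega-I\|$ and $\|\nabla^2P_\omega\|$ are at most $C\eta$, independently of $D$ and $K$. By (M4), $\cM_\omega=P_\omega(\cM_0)$ has reach at least $1$ for small $\eta$. Its volume and radius are bounded in terms of $d$.

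\noindent$\bullet$ \textbf{The distributions.}
Let $x$ be uniform on the points $x_{kl}=p_k+qe_{d+l}$. The manifold $\cM_\omega$ contains the flat piece $\{p_k+z+z_1t_k:z\in\RR^d,\ |z|\le\eps/4\}$. The orthogonal projection of $x_{kl}$ onto the plane of this piece is
\[
v_{kl}=p_k+\frac{qb\,\omega_{kl}}{1+\eta^2\eps^2}(e_1+t_k).
\]
It lies in the interior of the piece because $b<\eps/4$. Hence $x_{kl}-v_{kl}$ is normal to $\cM_\omega$ at $v_{kl}$ and has length at most $q$. We set $v=v_{kl}$ when $x=x_{kl}$.

Independently of $x$, let
\[
\xi=\frac s{\sqrt2}X_0e_1+\frac s{\sqrt{2K}}\sum_{l=1}^KX_le_{d+l},
\]
where the $X_l$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $\EE\xi=0$ and $|\xi|\le s$.

\noindent$\bullet$ \textbf{Testing one sign.}
Suppose that flipping any one sign changes the law of $\cS$ by at most $1/2$ in total variation. The first coordinate of $v_{kl}$ takes two values at least $qb$ apart, according to $\omega_{kl}$. Assouad's lemma \citep[Chapter 2]{Tsy} then gives
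\begin{equation}\label{eq.assouad}
\mathcal R^*\ge cq^2\eps^2/K .
\end{equation}

If $K=1$, a flip affects only one input point, so the total variation is at most $n\eps^d$. Taking $\eps$ comparable to a small multiple of $n^{-1/d}$ gives the term $n^{-2/d}$, also for $s=0$. For the term $1/n$, take $K=\eps=1$ and change the input law: give mass $1/(2n)$ to $x_{11}$ and the rest to the origin, which lies on every $\cM_\omega$. The total variation is at most $1/2$, and the same two-point argument gives $cq^2/n$.

Now let $s>0$. The square root of the density of $X_l$ has a square integrable weak derivative on $\RR$. So shifting $X_l$ by $t$ costs at most $Ct^2$ in squared Hellinger distance. Flipping $\omega_{kl}$ changes the first coordinate of $v_{kl}$ by at most $2b$, and its coordinates $d+l'$, $l'\ne l$, by at most $2b^2$. It changes coordinate $d+l$ of each $v_{kl'}$, $l'\neq l$, by at most $2b^2$, and it changes nothing else. Squared Hellinger distance is subadditive over products, so for the two laws of $\cS$ it is at most
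\[
C\,\frac{n\eps^d}{K}\cdot\frac{b^2+K^2b^4}{s^2}\le C\,\frac{n\eps^{d+2}}{K^2s^2},
\]
where we used $K^2b^2\le K\eps^2\le1$. Total variation is bounded by Hellinger distance. Therefore \eqref{eq.assouad} applies with $\eps$ comparable to a small multiple of $(K^2s^2/n)^{1/(d+2)}$, as long as $K\eps^2\le1$.

The choice $K=1$ gives the term $(s^2/n)^{2/(d+2)}$. For $d=1$, take $K=\min\{D-1,\lfloor(n/s^2)^{2/7}\rfloor\}$. Then $K\eps^2\le K^{7/3}(s^2/n)^{2/3}\le1$, and \eqref{eq.assouad} becomes $\mathcal R^*\ge cq^2K^{1/3}(s^2/n)^{2/3}$. This is the second assertion.
\end{proof}

\section{Conclusion}\label{sec.concl}

For $d\ge3$, least squares over chart autoencoders with a contractive encoder attains the minimax error $(s^2/n)^{2/(d+2)}+n^{-2/d}$. It needs no clean samples, and the constant is independent of the ambient dimension. For curves with bounded target noise, the sharp factor is $D^{1/3}$ when $n\ge D^{7/2}$.

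Some questions remain. We have not determined the logarithmic factors for $d\le2$. For curves with fixed $s>0$ and unrestricted $D$, our lower and upper bounds are $n^{-4/7}$ and $n^{-1/2}\log^{5/2}n$. The lower bounds involving $s$ use target noise with a tangential component, so purely normal target noise may permit faster rates. Finally, our theorem concerns global minimizers and gives no guarantee for a particular training algorithm.

\appendix
\section*{Appendix}
\section{Proof of lemmas}

\subsection{Proof of Lemma \ref{lem.relu}}\label{app.relu}

\begin{proof}
We compute every product by a multiplication network with accuracy $\eta$ and input range $[-4\sqrt D,4\sqrt D]$.

For chart $j$, clip the coordinates of $x-c_j$ to $[-1,1]$ and call the result $z_j$. Either $|z_j|^2=\delta_j$, or both numbers are at least $1$. So replacing $\delta_j$ by $|z_j|^2$ leaves all chart weights unchanged. The weights are fixed Lipschitz functions of these $m$ numbers, built from affine maps, maxima and minima. Hence $mD$ products compute them within $CD\eta$, with values in $[0,1]$.

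One affine layer computes $b_{j,\alpha}=J_j(\alpha)^\top z_j+a_j(\alpha)$ for all $\alpha\in Q_L$. These vectors have length at most $3\sqrt D$. Starting from $0$, apply the map $u\mapsto\Proj_Q(\sum_\alpha\phi_{L,\alpha}(u)b_{j,\alpha})$ a total of $T$ times. Each step uses $O(h^{-d})$ products and has error at most $C\sqrt Dh^{-d}\eta$. If $|x-c_j|\le\bar q$, the exact map is $F_{j,x}$, so the result is within $C(\lambda^T+\sqrt Dh^{-d}\eta)$ of $u_j(x)$. Otherwise $\rho_j(x)=0$, the computed weight is at most $CD\eta$, and the computed code still lies in $Q$.

The decoder computes the numbers $\rho_j\phi_{L,\alpha}(u_j)$ with $O(h^{-d})$ products and applies the linear layer with columns $g_j(\alpha)$. The total error is at most $C(\lambda^T+Dh^{-d}\eta)$. It is at most $1/n$ for $T=\lceil C\log n\rceil$ and $\eta=c/(Dn^2)$.

Each product has depth and size $O(\log(nD))$. The two large affine layers have $O(Dh^{-d})$ weights, and $O(h^{-d})$ values are carried through the iteration. This gives the stated size.
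\end{proof}

\subsection{Proof of Lemma \ref{lem.approx}}\label{app.approx}

\begin{proof}
\noindent$\bullet$ \textbf{The fixed point equation.}
Take $c\in\cM$ and $U,f,g^\circ$ as in (M3). Set $J^\circ=\nabla g^\circ=U+\nabla f$ and $a^\circ=-(\nabla f)^\top f$. Since $U^\top f=0$ and $U^\top\nabla f=0$,
\[
J^\circ(u)^\top(x-g^\circ(u))=J^\circ(u)^\top(x-c)+a^\circ(u)-u .
\]
Thus, whenever $x-g^\circ(u)$ is normal to $\cM$ at $g^\circ(u)$,
\begin{equation}\label{eq.fixed}
u=J^\circ(u)^\top(x-c)+a^\circ(u).
\end{equation}

For a unit vector $e$, let $z=\nabla^2f(u)[e,e]\in T_c^\perp\cM$. The component of $z$ normal to $\cM$ at $g^\circ(u)$ is the second fundamental form evaluated at $J^\circ(u)e$. By (M2), its length is at most $1+\|\nabla f(u)\|^2$. The tangential component has length at most $\|\nabla f(u)\||z|$. Hence $|z|\le1+C|u|$ for small $|u|$. A symmetric bilinear map between Euclidean spaces attains its norm on the diagonal, so $\|\nabla^2f(u)\|\le1+C|u|$. It follows that $\|\nabla a^\circ(u)\|\le C|u|^2$.

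We can therefore fix $r=r(d,q)\le1/(2\sqrt d)$ such that $2Q\subset B_{r_0}$ and, on $2Q$,
\begin{equation}\label{eq.slack}
\|J^\circ\|\le\tfrac32,\qquad|a^\circ|\le1,\qquad\bar q\Lip(J^\circ)+\Lip(a^\circ)\le\tfrac12(\bar q+\lambda)<\lambda .
\end{equation}

\noindent$\bullet$ \textbf{Splines satisfying the constraints.}
Let $K$ be a large constant. If $Kh>r$, the lemma holds for any $\theta^*$, because $|G_{\theta^*}(x)-v|\le2R\le Ch$. Otherwise, convolve $J^\circ,a^\circ,g^\circ$ with a standard mollifier of radius $Kh$. On $Q$, this changes their values by at most $CKh$ and does not increase their supremum norms or Lipschitz constants. Their second derivatives are now at most $C/(Kh)$, with $C$ independent of $K$.

Next apply $I_L$. This does not increase the supremum norms and changes the values by at most $Ch$. On each cell, a partial derivative of the interpolant is a convex combination of difference quotients along edges. It therefore differs from the corresponding derivative of the mollified function by at most $Ch/(Kh)=C/K$. By \eqref{eq.slack}, for a large fixed $K$ the resulting splines $J,a,g$ satisfy \eqref{eq.constraints} and are within $Ch$ of $J^\circ,a^\circ,g^\circ$.

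Define $\theta^*$ by making this construction at the points $c_1,\dots,c_m$ of a $\sqrt{\kappa/2}$-net of $\cM$, repeating points if necessary.

\noindent$\bullet$ \textbf{Error estimate.}
First let $x=v+w$, with $w$ normal and $|w|\le q$. By \eqref{eq.growth}, we have $\delta_l\ge|w|^2$ for all $0\le l\le m$, and $\delta_j\le|w|^2+\kappa$ for some $j\ge1$. That chart has $\chi_j=1$, so $\sum_j\rho_j(x)=1$.

If $\rho_j(x)>0$, then $|x-c_j|<\bar q$ and $\delta_j\le|w|^2+3\kappa$. By \eqref{eq.growth}, $|v-c_j|^2\le3\kappa/(1-q)\le r^2$. So $v=g_j^\circ(u^\circ)$ for some $u^\circ\in Q$, and \eqref{eq.fixed} gives $|F_{j,x}(u^\circ)-u^\circ|\le Ch$. By contraction, $|u_j(x)-u^\circ|\le Ch/(1-\lambda)$, and so $|g_j(u_j(x))-v|\le Ch$. Averaging over $j$ gives $|G_{\theta^*}(v+w)-v|\le Ch$.

Finally, $G_{\theta^*}$ is $C$-Lipschitz on $\RR^D$. Indeed, $F_{j,x}(u)$ is $2$-Lipschitz in $x$, so $u_j$ is $2/(1-\lambda)$-Lipschitz, and the weights are Lipschitz functions of the numbers $\min\{\delta_j,1\}$. Therefore $|G_{\theta^*}(v+w+w^\parallel)-v|\le C(h+|w^\parallel|)$, which proves the lemma.
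\end{proof}

\subsection{Proof of Lemma \ref{lem.noise}}\label{app.noise}

We first state two deterministic estimates. Fix $N\le2n$, points $x_1,\dots,x_N\in B_{R+1}$, vectors $\zeta_1,\dots,\zeta_N\in B_1$, a probability vector $\nu$, and a chart $j$. The restriction on the $x_i$ loses nothing in our applications: a point outside $B_{R+1}$ can be replaced by one on its boundary, since every $G_\theta$ vanishes at both. Define
\[
S_i(\theta)=\big(u_j(x_i),\ \rho_j(x_i),\ f_i(\theta)\big)\in\RR^{d+2},\qquad
f_i(\theta)=\rho_j(x_i)\ip{g_j(u_j(x_i))}{\zeta_i},
\]
and write $S(\theta)$ and $f(\theta)$ for the lists over $i$. For $0<\eps\le1$, let
\[
H_4(\eps)=\begin{cases}\eps^{-2}\max\{\eps,h\}^{2-d},&d\ge3,\\ \eps^{-2}\log^3n,&d\le2,\end{cases}
\qquad
H_\infty(\eps)=\begin{cases}\eps^{-d}\log(2+n\eps^d),&d\ge3,\\ \eps^{-2}\log^4n,&d\le2.\end{cases}
\]

\begin{lemma}\label{lem.cover}
For $p\in\{4,\infty\}$ and $0<\eps\le1$, we have $\log\cN(\eps,S(\Theta_h),\|\cdot\|_p)\le CH_p(\eps)$. If $d=1$, this also holds with $\sqrt D/\eps$ in place of $H_4(\eps)$.
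\end{lemma}

\begin{lemma}\label{lem.width}
$W(f(\Theta_h))\le C\Lambda$.
\end{lemma}

These are proved in Appendices~\ref{app.cover} and~\ref{app.width}. Their constants are uniform in the points, the vectors and $\nu$.

\begin{proof}[Proof of Lemma \ref{lem.noise}]
Given all $(v_i,x_i)$, the $\xi_i$ are independent and centered, and $\|\Delta_\theta\|_n$ does not depend on them. Symmetrize, and then replace the random signs by Gaussians using Jensen's inequality. With $C_0=4\sqrt{\pi/2}$, this gives
\begin{equation}\label{eq.sym}
\Xi\le\EE\sup_\theta\Big[\frac{C_0}n\sum_iZ_i\ip{\xi_i}{\Delta_\theta(x_i)}-\frac14\|\Delta_\theta\|_n^2\Big].
\end{equation}
Now condition on the $\xi_i$ as well. We may assume that they are not all zero.

For the first bound, drop the negative term and note that $G_{\theta^*}$ contributes mean zero. Apply Lemma~\ref{lem.width} to each chart, with $\zeta_i=\xi_i/|\xi_i|$ (zero if $\xi_i=0$) and $\nu_i=|\xi_i|^2/\sum_l|\xi_l|^2$. We obtain
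\[
\Xi\le\frac{C\Lambda}n\,\EE\Big(\sum_i|\xi_i|^2\Big)^{1/2}\le\frac{Cs\Lambda}{\sqrt n}.
\]

For the second bound, take $\zeta_i=\xi_i/s$ and $\nu$ uniform. Let $A$ be the set of lists $a=(\ip{\zeta_i}{\Delta_\theta(x_i)})_i$. Then $\|a\|_2\le\|\Delta_\theta\|_n$, and Lemma~\ref{lem.cover} gives $\log\cN(\eps,A,\|\cdot\|_2)\le C\sqrt D/\eps$. Let $\eta=(s^2\sqrt D/n)^{1/3}\le1$, and let $\widehat a$ be a nearest point to $a$ in a minimal $\eta$-net of $A$. Since $\|a\|_2^2\ge\frac12\|\widehat a\|_2^2-\eta^2$, the supremum in \eqref{eq.sym} is at most
\[
\max_{\widehat a}X_{\widehat a}+\frac{C_0s}n\sup_a\sum_iZ_i(a_i-\widehat a_i)+\frac{\eta^2}4,\qquad
X_{\widehat a}=\frac{C_0s}n\sum_iZ_i\widehat a_i-\frac18\|\widehat a\|_2^2 .
\]
For $t=n/(4C_0^2s^2)$, we have $\EE e^{tX_{\widehat a}}=1$. So the first term has expectation at most $Cs^2\sqrt D/(n\eta)=C\eta^2$. The differences $a-\widehat a$ lie in $A-A$ and have norm at most $\eta$. By (G3), the second term has expectation at most $Csn^{-1/2}D^{1/4}\eta^{1/2}=C\eta^2$. As $\eta^2=D^{1/3}(s^2/n)^{2/3}$, the proof is complete.
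\end{proof}

\subsection{Proof of Lemma \ref{lem.transfer}}\label{app.transfer}

\begin{proof}
\noindent$\bullet$ \textbf{Describing the points with large error.}
Fix $x_1,\dots,x_{2n}$ and $\eps=2^{-\ell}\in[h,1]$. We claim that, for a constant $K\ge2R$, there is a family $\mathcal A_\eps$ of subsets of $\{1,\dots,2n\}$ with $\log\#\mathcal A_\eps\le CH_\infty(\eps)$ and the following property. For each $\theta$, some $A\in\mathcal A_\eps$ satisfies
\begin{equation}\label{eq.sandwich}
\mathbf 1\{|\Delta_\theta(x_i)|>K\eps\}\le\mathbf 1\{i\in A\}\le\mathbf 1\{|\Delta_\theta(x_i)|>\eps\}
\end{equation}
for all but $6\eps^{-d}$ indices $i$.

Number the charts of $\theta^*$ from $m+1$ to $2m$ and negate their decoders, so that $\Delta_\theta=\sum_{j\le2m}\rho_j\,g_j\circ u_j$. Apply Lemma~\ref{lem.cover} with $p=\infty$ and $\zeta_i=0$, and round the codes to $Q_\ell$. This gives a fixed collection of at most $e^{CH_\infty(\eps)}$ arrays $(\widehat u_{ij},\widehat\rho_{ij})_{i,j}$ with entries in $Q_\ell\times[0,1]$. For each $\theta$, one of them is within $C\eps$ of $(u_j(x_i),\rho_j(x_i))$ for all $i,j$. Then
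\[
z_i=\sum_{j\le2m}\widehat\rho_{ij}\,g_j(\widehat u_{ij})\quad\text{satisfies}\quad|z_i-\Delta_\theta(x_i)|\le C\eps .
\]

List the $P=2m\#Q_\ell$ vectors $g_j(\alpha)$, $\alpha\in Q_\ell$, as $b_1,\dots,b_P$, traversing each copy of the grid along a fixed path through adjacent nodes. Put $b_0=0$. Steps within a chart have length at most $2\eps$, and the other $2m$ steps have length at most $2R$. Since $P\eps\ge1$, we get $\sum_l|b_l-b_{l-1}|\le CP\eps$.

Let $k=\lceil C\log(2+n\eps^d)\rceil$, and let $\Gamma$ be a $k\times D$ matrix with independent $N(0,1/k)$ entries. By the chi-square tail bound, each inequality $|z_i|/2\le|\Gamma z_i|\le2|z_i|$ fails with probability at most $2e^{-ck}\le1/(n\eps^d)$. Also $\EE|\Gamma b|\le|b|$ for all $b$. By Markov's inequality, there is a matrix $\Gamma$, depending on $\theta$, for which at most $6\eps^{-d}$ indices fail and $\sum_l|\Gamma(b_l-b_{l-1})|\le CP\eps$.

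Round each $\Gamma b_l$ to a nearest point $\widehat b_l$ of the lattice $\eps k^{-1/2}\mathbb Z^k$. The rounding error is at most $\eps$. In lattice units, the increments $\widehat b_l-\widehat b_{l-1}$ together form an integer vector with $kP$ coordinates, whose absolute values sum to at most
\[
\sum_l\Big(\frac k\eps|\Gamma(b_l-b_{l-1})|+k\Big)\le CkP .
\]
The number of such vectors is at most $2^{kP}\binom{\lceil CkP\rceil+kP}{kP}\le e^{C'kP}$, and $kP\le CH_\infty(\eps)$.

Let $\widehat z_i\in\RR^k$ be obtained from the formula for $z_i$ by replacing each $b_l$ with $\widehat b_l$. The list $(\widehat z_i)_i$ is determined by the array and the lattice points, without reference to $\Gamma$. It therefore takes at most $e^{CH_\infty(\eps)}$ values as $\theta$ varies. We have $|\widehat z_i-\Gamma z_i|\le2m\eps$, so at each index that does not fail,
\[
\tfrac12|\Delta_\theta(x_i)|-C_1\eps\le|\widehat z_i|\le2|\Delta_\theta(x_i)|+C_1\eps
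\]
for a constant $C_1$. The set $A=\{i:|\widehat z_i|>(C_1+2)\eps\}$ satisfies \eqref{eq.sandwich} with $K=\max\{4C_1+4,2R\}$. This proves the claim.

\noindent$\bullet$ \textbf{Symmetrization.}
Add an independent sample $x_{n+1},\dots,x_{2n}$. Independently for each $i\le n$, assign one of $i,n+i$ at random to a set $I$ and the other to $I'$. By Jensen's inequality and exchangeability,
\[
{\rm T_2}\le\frac1n\,\EE\sup_\theta\Big(\sum_{i\in I'}|\Delta_\theta(x_i)|^2-C_*\sum_{i\in I}|\Delta_\theta(x_i)|^2\Big).
\]
Condition on the $2n$ points and fix the families $\mathcal A_\eps$. For a fixed set $A$, put $X_A=\#(A\cap I')-3\#(A\cap I)$. Then $\EE e^{X_A/2}\le1$, because each pair contributes a factor $1$, $e^{-1}$ or $\frac12(e^{1/2}+e^{-3/2})<1$. Hence $\EE\max_{A\in\mathcal A_\eps}X_A\le CH_\infty(\eps)$.

For $0\le t\le K$, with sums over dyadic $\eps\in[h,1]$,
\[
t^2\le K^2h^2+4K^2\sum_\eps\eps^2\mathbf 1\{t>K\eps\},\qquad\sum_\eps\eps^2\mathbf 1\{t>\eps\}\le\tfrac43t^2 .
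\]
Apply the first inequality on $I'$ and the second on $I$, with $t=|\Delta_\theta(x_i)|$. By \eqref{eq.sandwich}, for every $\theta$,
\[
\sum_{i\in I'}|\Delta_\theta(x_i)|^2\le nK^2h^2+16K^2\sum_{i\in I}|\Delta_\theta(x_i)|^2+4K^2\sum_\eps\eps^2\Big(\max_{A\in\mathcal A_\eps}X_A+24\eps^{-d}\Big).
\]
Taking $C_*=16K^2$ gives ${\rm T_2}\le Ch^2+Cn^{-1}\sum_\eps\eps^2H_\infty(\eps)$.

For $d\le2$, the sum has $O(\log n)$ terms equal to $\log^4n$, and $h^2\le1/n$. For $d\ge3$, write $\eps=2^th$ to get
\[
\frac1n\sum_\eps\eps^2H_\infty(\eps)\le\frac{h^{2}}{nh^d}\sum_{t\ge0}2^{-t}\big(td+\log(2+nh^d)\big)\le Ch^2,
\]
since $nh^d\ge2^{-d}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.cover}}\label{app.cover}

Let $\cL$ be the set of level $L$ splines $\Psi:Q\to\RR^{2D+1}$ with $|\Psi|\le1$ and $\Lip(\Psi)\le1$. We use the following linear estimate, proved in Appendix~\ref{app.linear}.

\begin{lemma}\label{lem.linear}
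Fix $u_1,\dots,u_N\in Q$ and $z_1,\dots,z_N\in B_1\subset\RR^{2D+1}$.
\begin{itemize}
\item[(i)] If $N\le2n$, the set $\{(\ip{\Psi(u_i)}{z_i})_i:\Psi\in\cL\}$ satisfies all the covering bounds stated in Lemma~\ref{lem.cover}.
\item[(ii)] For any $N$ and any $\beta\in\RR^N$, $\ \EE\sup_{\Psi\in\cL}\sum_i\beta_iZ_i\ip{\Psi(u_i)}{z_i}\le C\Lambda|\beta|$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem.cover}]
Let $H$ be any of the entropy functions in the statement, and let $p$ be the corresponding exponent. In every case, $H(\eps/2)\le CH(\eps)$ and $H(t\eps)\le Ct^{-1}H(\eps)$ for $1\le t\le1/\eps$.

Write $F_i^\theta$ for the map \eqref{eq.F} at $x_i$, and $u_i^\theta$ for its fixed point. Define
\begin{align*}
\Phi_i^\theta(u)&=\Big(\big(|c_l|^2-2\ip{c_l}{x_i}\big)_{l=1}^m,\ J_j(u)^\top(x_i-c_j),\ a_j(u),\ \ip{g_j(u)}{\zeta_i}\Big),\\
Y_i^\theta(u)&=\Big(F_i^\theta(u),\ \rho_j(x_i),\ \rho_j(x_i)\ip{g_j(u)}{\zeta_i}\Big).
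\end{align*}
Then $S_i(\theta)=Y_i^\theta(u_i^\theta)$, and $Y_i^\theta$ is $C$-Lipschitz in $u$. By \eqref{eq.constraints}, each of the $m+2d+1$ coordinates of $\Phi_i^\theta(u)$ has the form $C\ip{\Psi(u)}{z_i}$, where $z_i=(x_i,\zeta_i,1)/(R+3)$ and $\Psi\in\cL$ does not depend on $i$.

The first $m$ coordinates of $\Phi_i^\theta$ are the numbers $\delta_l-|x_i|^2$. The projection onto $B_{\bar q}$ multiplies $x_i-c_j$ by $\bar q/\sqrt{\max\{\delta_j,\bar q^2\}}$. This factor and $\rho_j$ are bounded Lipschitz functions of the $\delta_l$, and $\Phi_i^\theta$ is bounded. Therefore
\begin{equation}\label{eq.Y}
|Y_i^\theta(u)-Y_i^{\theta'}(u)|\le C|\Phi_i^\theta(u)-\Phi_i^{\theta'}(u)| .
\end{equation}
By Lemma~\ref{lem.linear}(i), for each $\widehat u\in Q^N$ and $\eta\le1$ there is thus a set $\Theta(\widehat u,\eta)\subset\Theta_h$ of at most $e^{CH(\eta)}$ parameters with the following property. Every $\theta$ has a $\theta'$ in this set such that
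\[
\big\|\big(Y_i^\theta(\widehat u_i)-Y_i^{\theta'}(\widehat u_i)\big)_i\big\|_p\le\eta .
\]

Let $\mu=(1+\lambda)/2$ and $\mathcal U_0=\{0\}$, and define
\[
\mathcal U_{t+1}=\big\{(F_i^{\theta'}(\widehat u_i))_i:\ \widehat u\in\mathcal U_t,\ \theta'\in\Theta(\widehat u,(\mu-\lambda)\mu^t)\big\}\subset Q^N .
\]
Each list $(u_i^\theta)_i$ is within $\mu^t$ of $\mathcal U_t$ in $\|\cdot\|_p$. For $t=0$, this holds because $Q\subset B_1$. The induction step follows from
\[
|u_i^\theta-F_i^{\theta'}(\widehat u_i)|\le\lambda|u_i^\theta-\widehat u_i|+|F_i^\theta(\widehat u_i)-F_i^{\theta'}(\widehat u_i)| .
\]
Moreover, $\log\#\mathcal U_t\le C\sum_{t'<t}H(\mu^{t'})\le CH(\mu^t)$. The lists $(Y_i^{\theta'}(\widehat u_i))_i$ with $\widehat u\in\mathcal U_t$ and $\theta'\in\Theta(\widehat u,\mu^t)$ now cover $S(\Theta_h)$ with radius $C\mu^t$. Choose the first $t$ for which this radius is at most $\eps/2$.
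\end{proof}

\subsection{Proof of Lemma \ref{lem.width}}\label{app.width}

\begin{proof}
\noindent$\bullet$ \textbf{A local estimate.}
For each $i$, let $\varphi_i:\RR^{d+2}\to\RR$ be $\beta_i$-Lipschitz and vanish outside a union of two balls of radius $2h$. We first show that
\begin{equation}\label{eq.local}
W\big(\{(\varphi_i(S_i(\theta)))_i:\theta\in\Theta_h\}\big)\le C\Lambda\|\beta\|_2 .
\end{equation}
Contraction gives $(1-\lambda)|u_i^\theta-u_i^{\theta'}|\le|F_i^\theta(u_i^\theta)-F_i^{\theta'}(u_i^\theta)|$. Together with \eqref{eq.Y}, this yields
\begin{equation}\label{eq.stab}
|S_i(\theta)-S_i(\theta')|\le C|\Phi_i^\theta(u_i^\theta)-\Phi_i^{\theta'}(u_i^\theta)| .
\end{equation}
Project the two balls for $\varphi_i$ onto the first $d$ coordinates. Let $K_i\subset Q_L$ be the set of vertices of the cells that meet these projections. Then $\#K_i\le C$.

If $\varphi_i(S_i(\theta))\ne\varphi_i(S_i(\theta'))$, then one of the two points, say $S_i(\theta)$, lies in the balls. The value at $u_i^\theta$ of the spline $\Phi_i^\theta-\Phi_i^{\theta'}$ is then a convex combination of its values on $K_i$. So \eqref{eq.stab} gives, for all $\theta,\theta'$,
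\[
|\varphi_i(S_i(\theta))-\varphi_i(S_i(\theta'))|^2\le C\beta_i^2\sum_{\alpha\in K_i}|\Phi_i^\theta(\alpha)-\Phi_i^{\theta'}(\alpha)|^2 .
\]
By (G2), the left side of \eqref{eq.local} is at most $C\,\EE\sup_\theta\sum_i\sum_{\alpha\in K_i}\sqrt{\nu_i}\beta_i\ip{Z_{i\alpha}}{\Phi_i^\theta(\alpha)}$, where the $Z_{i\alpha}$ are independent standard Gaussian vectors. Apply Lemma~\ref{lem.linear}(ii), indexed by the pairs $(i,\alpha)$, to each coordinate of $\Phi$. This proves \eqref{eq.local}.

\noindent$\bullet$ \textbf{Decomposition into local terms.}
For $t\ge0$, let $S^t=S^t(\theta)$ be a nearest point to $S(\theta)$ in a minimal $h2^{-t}$-net of $S(\Theta_h)$ for $\|\cdot\|_4$. Let $\widehat f^{\,t}_i$ be the last coordinate of $S_i^t$. Since $H_4(\eps)\le\Lambda^2/\eps^2$, the net has at most $\exp(C\Lambda^24^t/h^2)$ points.

Fix a smooth cutoff $\omega:\RR^{d+2}\to[0,1]$ equal to $1$ on $B_1$ and $0$ outside $B_2$. Let $\psi(z)=z_{d+2}\,\omega(z/h)$. Then
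\[
|\psi|\le2h,\qquad|\nabla\psi|\le C,\qquad\|\nabla^2\psi\|\le C/h,\qquad|\psi(z)-z_{d+2}|\le|z|^2/h .
\]
Put $f_i^t=\widehat f_i^{\,t}+\psi(S_i-S_i^t)$. The last inequality gives
\begin{equation}\label{eq.quad}
\|f^t-f\|_2\le\|S-S^t\|_4^2/h\le h4^{-t}.
\end{equation}
Hence $f=\widehat f^{\,0}+(f^0-\widehat f^{\,0})+\sum_{t\ge1}(f^t-f^{t-1})$, uniformly in $\theta$. It suffices to add the widths of these terms as $\theta$ varies.

The lists $\widehat f^{\,0}$ form a subset of the bounded set $f(\Theta_h)$, with at most $e^{CH_4(h)}$ elements. By (G3) and Lemma~\ref{lem.cover}, their width is at most
\[
C\Big(h\sqrt{H_4(h)}+\int_h^1\sqrt{H_4(\eps)}\,d\eps+\sqrt{H_4(1)}\Big)\le C\Lambda .
\]

For $f^0-\widehat f^{\,0}$, partition $\Theta_h$ by the value of $S^0$. On each part the width is at most $C\Lambda$ by \eqref{eq.local}. All the lists have norm at most $2h$, so (G4) bounds the total width by $C\Lambda$.

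For $t\ge1$, partition $\Theta_h$ by the pair $(S^{t-1},S^t)$. On each part, $f_i^t-f_i^{t-1}$ is a constant plus $\varphi_i(S_i(\theta))$, where
\[
\varphi_i(z)=\psi(z-S_i^t)-\psi(z-S_i^{t-1}).
\]
This function vanishes outside two balls of radius $2h$, and it is $\beta_i$-Lipschitz with $\beta_i=C|S_i^t-S_i^{t-1}|/h$. On a nonempty part, $\|\beta\|_2\le\|\beta\|_4\le C2^{-t}$. Constants do not affect $W$, so \eqref{eq.local} bounds the width on that part by $C\Lambda2^{-t}$. By \eqref{eq.quad}, $\|f^t-f^{t-1}\|_2\le5h4^{-t}$. Thus (G4) bounds the total width by
\[
C\Lambda2^{-t}+Ch4^{-t}\cdot\Lambda2^t/h\le C\Lambda2^{-t}.
\]
Summing over $t$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem.linear}}\label{app.linear}

\begin{proof}
For $\Psi\in\cL$, we have $|\Psi-I_\ell\Psi|\le2^{-\ell}$, and $I_\ell\Psi=\Psi$ for $\ell\ge L$. The spline spaces are nested, so with $I_{-1}=0$,
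\[
I_\ell\Psi-I_{\ell-1}\Psi=\sum_{\alpha\in Q_\ell}\phi_{\ell,\alpha}b_{\ell,\alpha},\qquad|b_{\ell,\alpha}|\le C2^{-\ell}.
\]

\noindent$\bullet$ \textbf{Part (ii).}
By the Cauchy--Schwarz inequality and $\sum_\alpha\phi_{\ell,\alpha}^2\le1$, level $\ell$ contributes at most
\[
C2^{-\ell}\sum_\alpha\EE\Big|\sum_i\beta_iZ_i\phi_{\ell,\alpha}(u_i)z_i\Big|
\le C2^{-\ell}\sum_\alpha\Big(\sum_i\beta_i^2\phi_{\ell,\alpha}(u_i)^2\Big)^{1/2}\le C2^{\ell(d/2-1)}|\beta| .
\]
The sum over $\ell\le L$ is at most $C\Lambda|\beta|$. For $d\le2$, this uses $L\le C\log n$.

\noindent$\bullet$ \textbf{Part (i): covering one level.}
For $p=4$, associate with each node $\alpha\in Q_\ell$ the seminorm
\[
\|b\|_{\alpha}=\Big(\frac{\sum_i\nu_i\phi_{\ell,\alpha}(u_i)\ip b{z_i}^4}{\sum_i\nu_i\phi_{\ell,\alpha}(u_i)}\Big)^{1/4},
\]
omitting nodes where the denominator vanishes. Its Gaussian mean is at most $3^{1/4}$. By (G1), the possible values of $b_{\ell,\alpha}$ have an $\eps_\ell$-cover whose logarithmic size is at most $C4^{-\ell}\eps_\ell^{-2}$. Jensen's inequality and $\sum_\alpha\phi_{\ell,\alpha}=1$ show that these covers together approximate the level $\ell$ term within $\eps_\ell$ in $\|\cdot\|_4$. Their total logarithmic size is at most
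\begin{equation}\label{eq.level}
C2^{\ell(d-2)}\eps_\ell^{-2}.
\end{equation}

For $p=\infty$, use instead the maximum of $|\ip b{z_i}|$ over the $N_\alpha$ indices with $\phi_{\ell,\alpha}(u_i)>0$. Its Gaussian mean is at most $C\sqrt{\log(2+N_\alpha)}$, and $\sum_\alpha N_\alpha\le2^{d+1}n$. By concavity of the logarithm, \eqref{eq.level} holds with the extra factor $\log(2+n2^{-\ell d})$.

\noindent$\bullet$ \textbf{Part (i): summing over levels.}
Let $d\ge3$, and let $\ell_*$ be the least integer with $2^{-\ell_*}\le\eps/4$. For $p=4$, replace $\ell_*$ by $\min\{\ell_*,L\}$. Discarding the levels above $\ell_*$ costs at most $\eps/4$. For $\ell\le\ell_*$, take $\eps_\ell=c\eps2^{-(\ell_*-\ell)/4}$, with $c$ so small that $\sum_\ell\eps_\ell\le\eps/4$. The sum of \eqref{eq.level} is at most
\[
C\eps^{-2}2^{\ell_*(d-2)}\sum_{t\ge0}2^{-t(d-5/2)}\le C\eps^{-2}2^{\ell_*(d-2)} .
\]
For $p=4$, this is at most $CH_4(\eps)$. For $p=\infty$, the extra factor at level $\ell_*-t$ is at most $C(1+t)\log(2+n\eps^d)$, and the sum is at most $CH_\infty(\eps)$.

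For $d\le2$, keep all levels $\ell\le L$ and take $\eps_\ell=\eps/(2L+2)$. The sum is at most $C\eps^{-2}\log^3n$ for $p=4$ and $C\eps^{-2}\log^4n$ for $p=\infty$.

\noindent$\bullet$ \textbf{Part (i): the bound for curves.}
Let $d=1$ and $p=4$. By (G1), $B_1$ can be covered by $e^{CD}$ balls of radius $D^{-1/2}$ for $\|\cdot\|_\alpha$. Cover each of these by the volume bound in a normed space of dimension at most $2D+1$. This gives, for all $t>0$,
\begin{equation}\label{eq.vol}
\log\cN(t,B_1,\|\cdot\|_\alpha)\le CD\log\Big(2+\frac1{t\sqrt D}\Big).
\end{equation}
Define the real number $\ell_0$ by $2^{-\ell_0}=\eps\sqrt D$. Take $\eps_\ell=c\eps2^{-|\ell-\ell_0|/4}$, so that $\sum_\ell\eps_\ell\le\eps/2$. Use \eqref{eq.vol} for $\ell<\ell_0$ and \eqref{eq.level} for $\ell\ge\ell_0$. The total logarithmic size is at most
\[
C\sum_{\ell<\ell_0}2^\ell D(1+\ell_0-\ell)+C\eps^{-2}\sum_{\ell\ge\ell_0}2^{-\ell}2^{(\ell-\ell_0)/2}
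\le C\big(2^{\ell_0}D+\eps^{-2}2^{-\ell_0}\big)\le\frac{C\sqrt D}\eps. \qedhere
\]
\end{proof}

\end{document}
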